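# Exact Bayes factors of SEM for jump-diffusion processes based on high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-based criteria for structural equation modeling (SEM) cannot choose between path diagrams that imply the same covariances. We expand the exact marginal likelihood of SEM for jump-diffusion processes, observed at $n$ points of a fixed interval, and show how the posterior makes this choice. With finitely many jumps, minus twice the log marginal likelihood equals the quasi-Bayesian information criterion plus an explicit penalty for each jump, up to $O_p(1)$. With jumps of activity index $\beta\in(0,2)$, the log Bayes factor against a wrong diagram has order $n^{\beta/2}(\log n)^{1-\beta/2}$. Under a rank condition we find the constant. It does not depend on the priors, and it is the optimal error exponent over a nonparametric class of jump laws. We construct one criterion that reproduces both expansions without knowledge of $\beta$, the drifts or the jump laws.

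## 1. Introduction

Our subject is the Bayesian comparison of structural equation models whose latent variables are jump-diffusion processes. We begin with the models. The $p$-dimensional observable process $X=(X_1^\top,X_2^\top)^\top$ is tied to latent processes by
$$X_{1,t}=\Lambda_1\xi_t+\delta_t,\qquad X_{2,t}=\Lambda_2\eta_t+\varepsilon_t,\qquad \eta_t=B\eta_t+\Gamma\xi_t+\zeta_t .$$
Split $(\xi,\delta,\varepsilon,\zeta)$ into the blocks $Z_1,\dots,Z_{\bar k}$ that the model declares independent. These may be the four processes themselves or their scalar coordinates. Eliminating $\eta$ gives $X=\sum_kA_kZ_k$. The block $Z_k$ has dimension $d_k$ and solves
$$dZ_{k,t}=a_k(Z_{k,t})\,dt+S_k\,dW_{k,t}+dJ_{k,t},$$
where $S_k$ is invertible and $J_k$ is a pure-jump Lévy process with Lévy measure $\nu_k$.

After collecting the continuous parts, we can write Model $m\in\{1,\dots,M\}$ as
$$X_t-X_0=\sigma_m(\theta)U_t+\sum_{k=1}^{\bar k}A_{m,k}(\theta)J_{k,t},\qquad dU_t=b_t(\theta,U,J)\,dt+dW_t,\quad U_0=0. \tag{1.1}$$
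Here $W$ is a standard Wiener process, $W,J_1,\dots,J_{\bar k}$ are independent, and $b$ is a non-anticipating functional. The number and sizes of the blocks may depend on $m$. The structural parameter $\theta\in\Theta_m\subset\mathbb R^{q_m}$ has prior density $\pi_m$. The nuisance parameter $\tau=(b,\nu_1,\dots,\nu_{\bar k})$ has an independent prior $\Pi_m$, which may be nonparametric. Put $\Sigma_m=\sigma_m\sigma_m^\top$.

The true process has law $\mathbf P$ and positive definite volatility matrix $\Sigma_0$. We take the time interval to be $[0,1]$ and observe $Y_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n})$ for $i=1,\dots,n$. Let $\mathbf p_{m,n}(\cdot\,;\theta,\tau)$ be the density of $Y=(Y_i)$ under (1.1) with respect to $(2\pi)^{-np/2}dy$. Posterior model probabilities are determined by the marginal likelihood
$$\mathbf M_n(m)=\iint \mathbf p_{m,n}(Y;\theta,\tau)\,\pi_m(\theta)\,d\theta\,\Pi_m(d\tau).$$

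This quantity is intractable, and Schwarz-type criteria for high-frequency data replace the likelihood by a Gaussian quasi-likelihood; see Eguchi and Masuda [4, 5]. For SEM with finitely many jumps, Kusano and Uchida [10, 11] delete the large increments and derive a quasi-Bayesian information criterion (QBIC). They prove that it rejects models with a wrong volatility matrix and overfitted nested models. Two questions remain. Does QBIC approximate the actual posterior? And how should one choose between diagrams that fit the same volatility matrix? The second is the problem of equivalent models; see MacCallum et al. [15]. Recent consistency results for BIC also stop at the covariance structure (Nguyen and Hirose [16]) or at the Markov equivalence class (Zhang, Chen and Moustaki [21]).

Independent blocks do not jump together, so each jump of $X$ lies in the column space of a single $A_k$. A wrong diagram can imitate such a jump only if several blocks happen to jump in the same sampling interval. We compute the cost of these coincidences for finite activity and for every index $\beta\in(0,2)$. The posterior turns out to separate equivalent models, and QBIC can select a model whose posterior probability tends to zero. We then give a criterion that corrects this. To our knowledge, the exact marginal likelihood of these models has not been expanded before.

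Several ingredients have precedents.

- Shimizu et al. [18] showed that non-Gaussianity identifies the directions of paths for independent observations.
- Jacod and Todorov [8] and Li, Todorov and Tauchen [13] use the directions of large increments. Clément, Delattre and Gloter [3] study the likelihood for finitely many jump sizes.
- The scale $(n/\log n)^{\beta/2}$ appears in the Fisher information computed by Aït-Sahalia and Jacod [1].
- Bayesian penalties for change points were derived by Zhang and Siegmund [20] and by Grønneberg, Hermansen and Hjort [7]. Penalties that adapt to sparsity are discussed by George and Foster [6].
- Bounding a marginal likelihood by a test goes back to Schwartz [17]. Lemma 6 is a form of the known equivalence between the hard-thresholding and $\ell_0$ penalties [2, 19].

Section 2 lists the assumptions and Section 3 states the results. Section 4 works out examples, and Section 5 contains the proofs.

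## 2. Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm or the cardinality of a set. Put $L=\log n$, $\|x\|^2=x^\top\Sigma_0^{-1}x$ and $\Delta X_t=X_t-X_{t-}$. The increment over the $i$-th sampling interval is $\Delta_i^n$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. For $S\subset\{1,\dots,\bar k\}$, let $A_{m,S}(\theta)=(A_{m,k}(\theta))_{k\in S}$ and let $V_{m,S}(\theta)$ be its column space. We set $V_{m,\emptyset}=\{0\}$ and $V_{m,k}=V_{m,\{k\}}$.

The notation $T_n\in[a,b]+o_p(1)$ means that $\mathbf P(T_n<a')\to0$ for all $a'<a$ and $\mathbf P(T_n>b')\to0$ for all $b'>b$. We allow $a=b=\infty$.

The next two conditions hold throughout.

**[M]** $\Theta_m$ is bounded, open and convex. On $\bar\Theta_m$, the maps $\Sigma_m$ and $A_{m,k}$ are Lipschitz, $\Sigma_m$ is positive definite, each $A_{m,k}$ has full column rank, and the spaces $V_{m,k}$ together span $\mathbb R^p$.

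**[B]** $\pi_m$ is continuous and positive on $\bar\Theta_m$.

For finite activity we use the following conditions.

**[F1]** The law of $X-X_0$ is absolutely continuous with respect to that of $\Sigma_0^{1/2}W_0+J_0$. Here $W_0$ is a standard Wiener process and $J_0$ is an independent step process with finitely many jumps.

**[F2]** $\Pi_m$-almost surely, each $J_k$ is compound Poisson with a positive continuous Lévy density $f_k$, and
$$f_k(z)\le C_r(1+|z|)^{-r}\ \text{ for all }r>0,\qquad |b_t|\le C\Big(1+\sup_{s\le t}|U_s|+\sup_{s\le t}|J_s|\Big).$$
The constants do not depend on $(\theta,\tau)$.

**[C]** There are $\theta_{m,0}\in\Theta_m$ and $\chi>0$ with $\Sigma_m(\theta_{m,0})=\Sigma_0$ and $|\Sigma_m(\theta)-\Sigma_0|\ge\chi|\theta-\theta_{m,0}|$ on $\Theta_m$.

For infinite activity we use the following conditions instead.

**[I1]** The law of $X-X_0$ is absolutely continuous with respect to that of a Lévy process with Gaussian covariance $\Sigma_0$ and Lévy measure $\nu_0$. There are $\beta\in(0,2)$ and a nonzero measure $\nu_*$ on $\mathbb R^p\setminus\{0\}$, finite away from the origin, such that
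$$\epsilon^\beta\int\varphi(x/\epsilon)\,\nu_0(dx)\longrightarrow\int\varphi\,d\nu_*\qquad(\epsilon\downarrow0)$$
for all bounded continuous $\varphi$ vanishing near the origin.

**[I2]** $J_k$ has Lévy triplet $(0,0,\nu_k)$ for the truncation $|z|\le1$. For some $\bar\beta\in(\beta,2)$ and $C_0>0$, the prior $\Pi_m$ is carried by
$$\mathcal T_m=\Big\{\tau:\ |b|\le C_0,\ \int(|z|^{\bar\beta}\wedge1)\,\nu_k(dz)\le C_0\text{ for all }k\Big\}.$$
For every $\delta\in(0,\beta)$, it gives positive mass to the set of $\tau$ for which each $\nu_k$ has a positive continuous density $f_k$ on $\mathbb R^{d_k}\setminus\{0\}$ and, for some $c=c(\tau)>0$,
$$c|z|^{-d_k-\beta+\delta}\le f_k(z)\le c^{-1}|z|^{-d_k-\beta}\qquad(0<|z|\le1). \tag{2.1}$$

Let $P^\circ_{\theta,\tau}$ be the law of (1.1) with $b$ replaced by zero. The law $P_{\theta,\tau}$ of (1.1) has density $\exp(\int_0^1 b^\top dU-\frac12\int_0^1|b|^2dt)$ with respect to $P^\circ_{\theta,\tau}$. For drifts of linear growth, this exponential has conditional mean one given $J$ [9, Corollary 3.5.16].

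**Remark 1.** Condition [C] is equivalent to the identifiability condition [C1] of [11]. Adding an adapted drift with square integrable paths to a Wiener process gives an absolutely continuous law [14, Theorem 7.4]. Applied conditionally on the latent jumps, this shows that [F1] and [I1] allow state-dependent drifts.

Condition [F1] also allows the state-dependent jump sizes of [11] when they have densities given the state. In that case the joint law of the Wiener processes, jump times and jump sizes is dominated by a law with independent Gaussian sizes.

**Remark 2.** The priors need not contain the true drift or jump law. For example, take $f_k(z)=(\bar\beta-\beta_k)|z|^{-d_k-\beta_k}e^{-|z|}$ with independent $\beta_k$ uniform on $(0,\bar\beta)$, and any uniformly bounded drift. This prior satisfies [I2] for all $\beta<\bar\beta$. The class $\mathcal T_m$ imposes no density, symmetry or regular variation.

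## 3. Main results

Fix $D>0$ and $\rho\in[1/3,1/2)$, and put $u_n=Dn^{1/2-\rho}$. The quasi-log-likelihood and criterion of [11] are
$$\mathbf H_{m,n}(\theta)=-\frac12\sum_{i=1}^n\big\{Y_i^\top\Sigma_m(\theta)^{-1}Y_i+\log\det\Sigma_m(\theta)\big\}1_{\{|Y_i|\le u_n\}},$$
$$\mathbf{QBIC}_n(m)=-2\max_{\theta\in\bar\Theta_m}\mathbf H_{m,n}(\theta)+q_m\log n .$$
Under [C], define the cost of a jump $x$ by
$$\kappa_m(x)=\min\big\{2|S|+\dim V_{m,S}(\theta_{m,0}):\ x\in V_{m,S}(\theta_{m,0})\big\}.$$
For scalar blocks, this is three times the least number of columns needed to represent $x$.

**Theorem 1.** Under [F1], [F2] and [C],
$$-2\log\mathbf M_n(m)=\mathbf{QBIC}_n(m)+\log n\sum_{0<t\le1}\kappa_m(\Delta X_t)+O_p(1).$$
If Model $m'$ satisfies [F2] and $\Sigma_0\notin\Sigma_{m'}(\bar\Theta_{m'})$, then $\mathbf M_n(m')/\mathbf M_n(m)=O_p(n^{-r})$ for every $r>0$.

The term missing from QBIC thus depends on the model and has the same order as its penalty.

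With infinitely many jumps, the evidence comes from jumps of size about $\sqrt{(\log n)/n}$, which are only partly distinguishable from the Wiener noise. Put
$$\alpha=2-\beta,\qquad \mu_n=(n/\log n)^{\beta/2},\qquad r_n=\mu_n\log n=n^{\beta/2}(\log n)^{1-\beta/2},$$
and define
$$\Phi_{m,\theta}(x)=\min_S\Big\{\alpha|S|+\min_{v\in V_{m,S}(\theta)}\|x-v\|^2\Big\},\qquad \mathbf K_m(\theta)=\int\big(\Phi_{m,\theta}(x)-\alpha\big)_+\,\nu_*(dx).$$
With $\theta$ ranging over $\bar\Theta_m$ and $\inf\emptyset=\infty$, let
$$\overline{\mathbf K}_m=\inf_{\Sigma_m(\theta)=\Sigma_0}\mathbf K_m(\theta),\qquad \underline{\mathbf K}_m=\lim_{\delta\downarrow0}\ \inf_{|\Sigma_m(\theta)-\Sigma_0|\le\delta}\mathbf K_m(\theta).$$
When the two agree, we write $\mathbf K_m$.

**Proposition 1.** Assume [I1].

(i) If the rank of each $A_{m,S}$ is locally constant at every $\theta$ with $\Sigma_m(\theta)=\Sigma_0$, then $\underline{\mathbf K}_m=\overline{\mathbf K}_m$.

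(ii) If $\nu_*$ is carried by $\bigcup_kV_{m,k}(\theta)$ for some $\theta$ with $\Sigma_m(\theta)=\Sigma_0$, then $\underline{\mathbf K}_m=\overline{\mathbf K}_m=0$. Otherwise $\underline{\mathbf K}_m>0$.

In SEM the matrices $A_{m,S}$ are rational in $\theta$, so their ranks are locally constant outside a proper algebraic set.

Let $\mathbf p_{0,n}$ be the density of $Y$ under the Lévy process in [I1]. Fix $a\in(0,1)$ and define
$$\mathbf e_n(m)=\inf_{E:\ \mathbf P(Y\in E)\ge a}\ \sup_{\theta\in\bar\Theta_m,\ \tau\in\mathcal T_m}P_{\theta,\tau}(Y\in E).$$
This is the smallest size of a test of Model $m$ that has power at least $a$ at the truth.

**Theorem 2.** Under [I1] and [I2],
$$-\frac2{r_n}\log\frac{\mathbf M_n(m)}{\mathbf p_{0,n}(Y)}\in[\underline{\mathbf K}_m,\overline{\mathbf K}_m]+o_p(1).$$
All limit points of $-2r_n^{-1}\log\mathbf e_n(m)$ lie in the same interval. In particular, if $\mathbf K_m$ and $\mathbf K_{m'}$ exist and are finite, then
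$$\frac{2}{n^{\beta/2}(\log n)^{1-\beta/2}}\log\frac{\mathbf M_n(m')}{\mathbf M_n(m)}\ \stackrel p\longrightarrow\ \mathbf K_m-\mathbf K_{m'}.$$

No identifiability is assumed. By Proposition 1(ii), the rank condition is needed only for the constant and not for the rate.

We next define a criterion that uses neither the priors nor $\beta$. Let $\hat\Sigma_n$ be the average of $Y_iY_i^\top$ over the $N_n$ indices with $|Y_i|\le u_n$. Replace it by the identity if it is undefined or singular. Set
$$\ell_n=2\log\frac{n}{1+|\{i:|Y_i|>L\}|},\qquad \mathcal I_n=\big\{i:\ Y_i^\top\hat\Sigma_n^{-1}Y_i>\ell_n+L^{2/3}\big\}.$$
With $\Omega_S=\hat\Sigma_n+|y|^2A_{m,S}(\theta)A_{m,S}(\theta)^\top$, put
$$\mathbf J_{m,n}(y,\theta)=\min_S\big\{y^\top\Omega_S^{-1}y+\log\det\Omega_S+|S|\,\ell_n\big\}.$$
The jump-corrected criterion is
$$\mathbf{JBIC}_n(m)=\min_{\theta\in\bar\Theta_m}\Big\{-2\mathbf H_{m,n}(\theta)+\sum_{i\in\mathcal I_n}\mathbf J_{m,n}(Y_i,\theta)\Big\}+q_m\max\big\{L,\ |\mathcal I_n|\sqrt L\big\}.$$

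**Theorem 3.** (i) Under [F1], [F2] and [C],
$$\mathbf{JBIC}_n(m)=-2\log\mathbf M_n(m)+O_p(1).$$
(ii) Under [I1], there are random variables $\mathbf C_n$, common to all models, such that
$$r_n^{-1}\{\mathbf{JBIC}_n(m)-\mathbf C_n\}\in[\underline{\mathbf K}_m,\overline{\mathbf K}_m]+o_p(1).$$

With finite activity, both JBIC and the posterior therefore favor, among models satisfying [C], the minimizers of $q_m+\sum_t\kappa_m(\Delta X_t)$.

With infinite activity, call Model $m$ *structurally correct* if $\nu_0$ is carried by $\bigcup_kV_{m,k}(\theta)$ for some $\theta\in\bar\Theta_m$ with $\Sigma_m(\theta)=\Sigma_0$. Let $\mathcal M$ be the set of such models.

**Theorem 4.** Assume [I1] and $\operatorname{supp}\nu_0\subset\operatorname{supp}\nu_*$. Suppose that $q_m$ has a unique minimizer $m^*$ in $\mathcal M$. Then, for all $m\ne m^*$,
$$\mathbf P\big(\mathbf{JBIC}_n(m^*)<\mathbf{JBIC}_n(m)\big)\longrightarrow1 .$$
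If [I2] also holds, there is $c>0$ such that $\mathbf P(\mathbf M_n(m)\le e^{-cr_n}\mathbf M_n(m^*))\to1$ for all $m\notin\mathcal M$.

**Remark 3.** In Theorem 4 the models may be non-nested, unidentified or covariance-equivalent. The support condition holds if every true block that jumps has a Lévy density asymptotic to $c_k|z|^{-d_k-\beta}$ at the origin, with $c_k>0$. Theorem 2 is a first-order result. It sees only the most active jumps, and it does not rank the posterior probabilities of models with $\mathbf K_m=0$.

## 4. Examples

### 4.1. The direction of a path

Model 1 is $X^{(1)}=Z_1$, $X^{(2)}=\theta^{(1)}X^{(1)}+Z_2$, with scalar blocks and free volatilities. Model 2 exchanges the two coordinates. Both are saturated, so their values of QBIC coincide with probability tending to one.

Suppose that Model 1 is true, that [I1] and [I2] hold, and that $\Sigma_0$ has correlation $\varrho\ne0$. In the geometry of $\|\cdot\|$, the two columns of each model are orthogonal. In the orthonormal basis given by Model 2, we have $\Phi(x)=x_1^2\wedge\alpha+x_2^2\wedge\alpha$. In this basis each true unit jump direction has coordinates of moduli $|\varrho|$ and $\sqrt{1-\varrho^2}$. Now $(\Phi-\alpha)_+=\Phi-\|x\|^2\wedge\alpha$, and
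$$\int_0^\infty(c^2u^2\wedge\alpha)\,\beta u^{-1-\beta}du=2\alpha^{-\beta/2}|c|^\beta .$$
Theorem 2 therefore gives
$$\frac1{r_n}\log\frac{\mathbf M_n(1)}{\mathbf M_n(2)}\stackrel p\longrightarrow\frac{\nu_*(\|x\|>1)}{(2-\beta)^{\beta/2}}\Big\{|\varrho|^\beta+(1-\varrho^2)^{\beta/2}-1\Big\}>0 .$$

### 4.2. The example of Kusano and Uchida

Take the true process and Model 1 of [11, Section 4], with 15 indicators and 18 scalar blocks. Let Model 4 reverse the path $\xi\to\eta^{(1)}$. It is a smooth reparametrization of the same covariance structure, so QBIC cannot separate the two.

In the coordinates $(\xi,\eta^{(1)},\eta^{(2)})$, the structural columns are
$$\text{Model 1: }\ (1,\gamma_1,\gamma_2),\ (0,1,0),\ (0,0,1);\qquad \text{Model 4: }\ (\gamma',1,\gamma'\gamma_2),\ (1,0,\gamma_2),\ (0,0,1).$$
Here $(\gamma_1,\gamma_2)=(0.7,-0.5)$, and $\gamma_1\gamma'\in(0,1)$ is a squared correlation. A jump of $\xi$ or $\zeta^{(1)}$ has $\kappa_1=3$ and $\kappa_4=6$. All other jumps have equal costs. Theorem 1 gives
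$$\mathbf M_n(4)/\mathbf M_n(1)=n^{-3N/2}e^{O_p(1)},$$
where $N$, the number of jumps of $\xi$ and $\zeta^{(1)}$, is Poisson with mean 3. The posterior and JBIC thus find the direction of the path on an event of probability $1-e^{-3}\approx0.95$. On its complement the Bayes factor stays bounded in probability.

### 4.3. Disagreement between QBIC and the posterior

Let $X^{(1)}=Z_1$, $X^{(2)}=X^{(1)}+Z_2$ and $X^{(3)}=X^{(2)}-X^{(1)}+Z_3$, with unit volatilities and finitely many jumps. The true diagram has six parameters. The diagram $X^{(1)}\to X^{(2)}\leftarrow X^{(3)}$ fits $\Sigma_0$ with five, so QBIC selects it with probability tending to one. Its Bayes factor against the true diagram is $n^{(1-3N)/2}e^{O_p(1)}$, where $N$ counts the jumps of $Z_2$ and $Z_3$. One such jump sends its posterior probability to zero.

Disagreement also occurs on open sets of parameters. Take three indicators and two independent factors. Suppose that the five columns are pairwise non-proportional and that all five blocks jump as in Remark 3. If the first factor has nonzero loadings and the second has small volatility, then $\Sigma_0$ is interior to the one-factor model, which QBIC selects. That model has only four columns. By Theorem 4, JBIC and the posterior select two factors.

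## 5. Proofs

We drop the index $m$ when possible. The letters $c$ and $C$ denote positive constants, and inequalities are asserted for large $n$. Let $\bar P=\iint P_{\theta,\tau}\,\pi(\theta)d\theta\,\Pi(d\tau)$. Let $\mathbf H_{0,n}$ be $\mathbf H_n$ with $\Sigma(\theta)$ replaced by $\Sigma_0$.

Tightness and convergence in probability pass from a law to any law that is absolutely continuous with respect to it. We may therefore work under a reference law $P_0$, chosen as follows.

*Under [F1]*, we use the dominating law and condition on $J_0$. The unconditional statements follow by dominated convergence. The jumps $x_1,\dots,x_N$ are then fixed, and for large $n$ they fall in distinct intervals $I=\{i_1,\dots,i_N\}$. We have $Y_{i_j}=\sqrt n\,x_j+g_{i_j}$ and $Y_i=g_i$ for $i\notin I$, where the $g_i$ are independent $N(0,\Sigma_0)$. Constants may depend on the $x_j$.

*Under [I1]*, we use coordinates in which $\Sigma_0=\mathbb I_p$. Likelihood ratios and $\mathbf K$ are unchanged, and the criteria shift by amounts common to all models. The norm $|Y_i|$ in their definitions becomes an equivalent norm, which affects only constants. A constant drift gives an equivalent law, so we let $P_0$ be the Lévy law with triplet $(0,\mathbb I_p,\nu_0)$. Condition [I1] implies $\nu_*(t\,\cdot)=t^{-\beta}\nu_*$. Hence spheres centered at zero are $\nu_*$-null, and $\nu_0(|x|>\epsilon)\sim\epsilon^{-\beta}\nu_*(|x|>1)$.

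**Lemma 1.** For equivalent probability measures $P,Q$, an event $E$ and $t>0$:

(a) $P(dQ/dP>t)\le P(E^c)+Q(E)/t$;

(b) $Q(dQ/dP\le t)\le t$;

(c) $Q(E)\ge\exp\{-(\mathrm{KL}(P\|Q)+\log2)/P(E)\}$.

*Proof.* Part (a) is Markov's inequality on $E$, and (b) is immediate. For (c), restriction to the partition $\{E,E^c\}$ gives $\mathrm{KL}(P\|Q)\ge-P(E)\log Q(E)-\log2$. ∎

**Lemma 2.** Let $J$ have triplet $(0,0,\nu)$, with $\nu(|z|>\epsilon)\le C\epsilon^{-r}$ for $\epsilon\le1$ and some $r\in(0,2)$. Call a jump *large* if its norm exceeds $n^{-1/2}$. Write $\sqrt nJ_{1/n}=\tilde w+w$, where $w/\sqrt n$ is the sum of the large jumps.

Then $\tilde w$ is independent of the large jumps, whose number is Poisson with mean $O(n^{r/2-1})$, and $E|\tilde w|^2=O(n^{r/2-1})$. If $J$ is $p$-dimensional and $g\sim N(0,\mathbb I_p)$ is independent of $J$, then
$$P(|g+\tilde w|>t)\le C'L^pe^{-t^2/2}\qquad(0\le t\le2\sqrt L). \tag{5.1}$$
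The constants depend only on $C$, $r$ and the dimension.

*Proof.* The statement on large jumps is the Lévy–Itô decomposition. The total variance of $\tilde w$ is $\int_{|z|\le n^{-1/2}}|z|^2\nu(dz)=O(n^{r/2-1})$. By the Cauchy–Schwarz inequality,
$$|E\tilde w|^2\le n^{-1}\nu(|z|>n^{-1/2})\int_{|z|\le1}|z|^2\nu(dz)=O(n^{r/2-1}).$$
Uniformly in $|u|\le2\sqrt L$, the Lévy–Khintchine formula gives
$$\log Ee^{u^\top\tilde w}\le|u||E\tilde w|+|u|^2e^{|u|}O(n^{r/2-1})\to0 .$$
Take a $1/L$-net of the unit sphere with $O(L^p)$ points. If $|g+\tilde w|>t$, then $e^\top(g+\tilde w)>t(1-1/L)$ for some $e$ in the net. Chernoff's bound with $u=te$ gives (5.1). ∎

**Lemma 3.** Put $\delta_n=n^{-1/2}$ under [F1] and $\delta_n=n^{-1/2}+n^{-\rho\alpha}$ under [I1]. Then $\hat\Sigma_n-\Sigma_0=O_p(\delta_n)$ and, uniformly in $\theta$,
$$-2\mathbf H_n(\theta)+2\mathbf H_{0,n}\ge cn|\Sigma(\theta)-\Sigma_0|^2-O_p(n\delta_n^2). \tag{5.2}$$
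Under [I1], $n\delta_n^2=o(\mu_n)$.

*Proof.* Under [F1], the deleted indices are exactly $I$ with probability tending to one. This gives the rate of $\hat\Sigma_n$.

Under [I1], write $Y_i=g_i+v_i$ with $v_i=\tilde w_i+w_i$. Lemma 2 and the second moment of a compound Poisson sum give
$$E(|v_i|^2\wedge u_n^2)\le Cn^{-\alpha/2}+C\int\big(|x|^2\wedge (u_n^2/n)\big)\nu_0(dx)\le Cn^{-\rho\alpha}.$$
With probability tending to one, $\max_i|g_i|\le u_n/2$. On that event,
$$Y_iY_i^\top1_{\{|Y_i|\le u_n\}}=g_ig_i^\top+(g_iv_i^\top+v_ig_i^\top)1_{\{|v_i|\le u_n/2\}}+O(|v_i|^2\wedge u_n^2).$$
The middle terms are independent and centered, with bounded variance. Also $n-N_n\le|\{i:|v_i|>u_n/2\}|=O_p(n^{1-\rho\alpha})$. This proves the rate.

In both cases, $-2\mathbf H_n(\theta)/N_n$ equals $\operatorname{tr}(\Sigma^{-1}\hat\Sigma_n)+\log\det\Sigma$ at $\Sigma=\Sigma(\theta)$. On compact sets of positive definite matrices, this function exceeds its minimum by an amount comparable to $|\Sigma-\hat\Sigma_n|^2$. This gives (5.2). The last claim follows from $1-2\rho\alpha<1-\alpha/2=\beta/2$. ∎

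For a set of times, define its *weight* as $1+\sum(1+|z|)$, where the sum runs over the latent jumps $z$ in that set. Under [F2], weights have moments of all orders, bounded uniformly in $\tau$. Write $A=(A_1,\dots,A_{\bar k})$.

**Lemma 4.** Assume [F2] and [C]. Let $\Upsilon$ be the weight of the $i$-th interval. For $x\ne0$, $r\ge0$ and $s>\max\{p,\kappa(x)\}$, uniformly in $\tau$,
$$E\Big[\Upsilon^r\big(1+\sqrt n\,|A(\theta_0)\Delta_i^nJ-x|\big)^{-s}\Big]\le Cn^{-\kappa(x)/2}.$$

*Proof.* Split the expectation according to the set $S$ of blocks that jump in the interval. If $x\notin V_S(\theta_0)$, the contribution is $O(n^{-s/2})$.

Suppose that $x\in V_S(\theta_0)$. Bound the indicator that all blocks in $S$ jump by the number of ways of choosing one jump from each. The Mecke formula [12, Chapter 4] turns the expected sum over these choices into an integral against the intensities, with the chosen points added to the process. The contribution is thus at most
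$$Cn^{-|S|}\sup_y\int(1+|z|)^r\prod_{k\in S}f_k(z_k)\,\big(1+\sqrt n\,|A_S(\theta_0)z-y|\big)^{-s}dz .$$
Write $z=z'+z''$, with $z''\in\ker A_S(\theta_0)$ and $z'$ orthogonal to this kernel. By [F2], $(1+|z|)^r\prod f_k(z_k)$ is bounded by an integrable function of $z''$. The integral of the remaining factor over $z'$ is at most $Cn^{-\dim V_S(\theta_0)/2}$, uniformly in $y$. The definition of $\kappa$ finishes the proof. ∎

**Proof of Theorem 1.** Put $a_n=n^{-\{q+\sum_j\kappa(x_j)\}/2}$, and view $\bar P$ and $P_0$ as laws of $Y$. Minus twice the log density of $P_0$ is
$$\sum_i(g_i^\top\Sigma_0^{-1}g_i+\log\det\Sigma_0)=-2\mathbf H_{0,n}+O_p(1).$$
Lemma 3 gives $\max\mathbf H_n-\mathbf H_{0,n}=O_p(1)$. It remains to show that
$$\log(d\bar P/dP_0)=\log a_n+O_p(1). \tag{5.3}$$

*Upper bound.* For $M_0>0$, let $E_n$ be the event
$$\max_j|Y_{i_j}-\sqrt n\,x_j|\le M_0,\qquad \max_{i\notin I}|Y_i|\le n^{1/4},\qquad \Big|\frac1n\sum_{i\notin I}Y_iY_i^\top-\Sigma_0\Big|\le\frac{M_0}{\sqrt n}.$$
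Then $\liminf_nP_0(E_n)\to1$ as $M_0\to\infty$. By Lemma 1(a), it suffices to prove that $\bar P(E_n)\le Ca_n$ for each $M_0$.

Work under $P_{\theta,\tau}$. Let $\Upsilon$ be the weight of $[0,1]$, put $\gamma_i=\sqrt n\,\Delta_i^nW$, and set
$$\Xi=1+\sup_t|W_t|+\sum_j|\gamma_{i_j}|+n^{-1/4}\max_i|\gamma_i|+\sqrt n\,\Big|\frac1n\sum_i\gamma_i\gamma_i^\top-\mathbb I\Big| .$$
All moments of $\Xi$ are bounded in $n$. Gronwall's inequality gives $\sup_t|b_t|\le C\Xi\Upsilon$, so
$$Y_i=\sigma(\theta)\gamma_i+\sqrt n\,A(\theta)\Delta_i^nJ+O(n^{-1/2}\Xi\Upsilon).$$
On $E_n$, compare $n^{-1}\sum_{i\notin I}Y_iY_i^\top$ with $n^{-1}\sum_i\sigma\gamma_i\gamma_i^\top\sigma^\top$.

- The indices in $I$ contribute $O(n^{-1}\Xi^2)$ to the difference.
- At most $\Upsilon$ other intervals contain a latent jump, and each contributes $O(n^{-1/2}\Xi^2)$.
- The remaining intervals contribute $O(n^{-1/2}\Xi^2\Upsilon^2)$ in total.

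Hence, on $E_n$,
$$\sqrt n\,|\Sigma(\theta)-\Sigma_0|\le C\Xi^2\Upsilon^2. \tag{5.4}$$
Put $R=C\Xi^2\Upsilon^3\ge1$ and $D_j=\sqrt n\,|A(\theta_0)\Delta_{i_j}^nJ-x_j|$. By [C] and the Lipschitz property of $A$, the event $E_n$ implies $\sqrt n|\theta-\theta_0|\le R$ and $D_j\le R$ for all $j$.

The law of $(W,J)$ does not depend on $\theta$, so we can integrate over $\theta$ first. Since $1_{\{D_j\le R\}}\le(2R)^s(1+D_j)^{-s}$,
$$\bar P(E_n)\le Cn^{-q/2}\sup_\tau E\Big[R^{q+Ns}\prod_j(1+D_j)^{-s}\Big].$$
The weight $\Upsilon$ is at most the product of the weights of the intervals $i_1,\dots,i_N$ and of their complement. The jumps in these sets are independent of each other and of $W$. Lemma 4 with large $s$ gives $\bar P(E_n)\le Ca_n$.

*Lower bound.* Let $S_j$ attain $\kappa(x_j)$, and write $x_j=A_{S_j}(\theta_0)z_j^*$. Let $F_n$ be the following event for $(\theta,\tau,J)$.

- $|\theta-\theta_0|\le n^{-1/2}$.
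- In the interval $i_j$, each block of $S_j$ jumps exactly once, and there are no other jumps in $[0,1]$.
- The vector $z_j$ of these jumps satisfies $|z_j-z_j^*|\le1$ and $|A_{S_j}(\theta_0)z_j-x_j|\le n^{-1/2}$.

The set allowed for $z_j$ has volume at least $cn^{-\dim V_{S_j}(\theta_0)/2}$. Given $\tau$, the probability of $F_n$ is therefore at least $c(\tau)a_n$ with $c(\tau)>0$. Thus $\bar P(F_n)\ge ca_n$.

Fix $(\theta,\tau,J)\in F_n$. Let $Q^\circ$ and $Q$ be the conditional laws of $Y$ without and with drift. The law $Q^\circ$ is a Gaussian product. Its covariances differ from $\Sigma_0$ by $O(n^{-1/2})$, and its means differ from those of $P_0$ by $O(1)$ at $N$ indices. Hence $\mathrm{KL}(P_0\|Q^\circ)\le C$. Moreover,
$$\mathrm{KL}(Q^\circ\|Q)\le\tfrac12E^\circ\Big[\int_0^1|b|^2dt\,\Big|\,J\Big]\le C .$$
Two applications of Lemma 1(c) show that $P_0(E)\ge\epsilon$ implies $Q(E)\ge c_\epsilon$, and so $\bar P(E)\ge c\,c_\epsilon a_n$. By Lemma 1(b), $P_0(d\bar P/dP_0\le c\,c_\epsilon a_n/2)<\epsilon$. This proves (5.3).

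For Model $m'$, inequality (5.4) forces $\Xi^2\Upsilon^2\ge c\sqrt n$ on $E_n$. Thus $\bar P(E_n)=O(n^{-r})$ for every $r$. Lemma 1(a) and (5.3) for Model $m$ give the second claim. ∎

We turn to [I1]. Put $\psi_\theta=(\Phi_\theta-\alpha)_+=\Phi_\theta-|x|^2\wedge\alpha$. By [M], $\Phi_\theta\le\alpha\bar k$, so the squared distances in its definition may be capped at $\alpha\bar k$. The functions $\psi_\theta$ are therefore uniformly bounded and uniformly Lipschitz. They vanish for $|x|^2\le\alpha$.

**Proof of Proposition 1.** (i) At a point where the ranks are locally constant, the projections onto $V_S(\theta)$ are continuous. By dominated convergence, $\mathbf K$ is continuous there. Compactness of $\bar\Theta$ gives the claim.

(ii) The first statement holds because $\psi_\theta=0$ on each $V_k(\theta)$. For the second, the cases $|S|=0$, $|S|=1$ and $|S|\ge2$ give
$$\psi_\theta(x)\ge\min\Big\{(|x|^2-\alpha)_+,\ \min_k\operatorname{dist}(x,V_k(\theta))^2,\ \alpha\Big\}.$$
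The $\nu_*$-integral of the right side is continuous in $\theta$, because each $A_k$ has full column rank. If $\underline{\mathbf K}=0$, this integral vanishes at some $\theta$ with $\Sigma(\theta)=\Sigma_0$. By homogeneity, $\nu_*$ is then carried by $\bigcup_kV_k(\theta)$. ∎

Under $P_0$, write $Y_i=G_i+w_i$ with $G_i=g_i+\tilde w_i$ as in Lemma 2. Let $\mathcal B_n$ be the set of intervals that contain a large jump. Then $E|\mathcal B_n|=O(n^{\beta/2})$. The expected number of intervals with two or more large jumps is $O(n^{\beta-1})=o(\mu_n/L)$. By (5.1), $\max_i|G_i|\le2\sqrt L$ with probability tending to one. Since paths are bounded, $\max_i|Y_i|=O_p(\sqrt n)$.

**Lemma 5.** Under [I1],
$$\frac1{\mu_n}\sum_{i\in\mathcal B_n}\varphi(Y_i/\sqrt L)\stackrel p\longrightarrow\int\varphi\,d\nu_* \tag{5.5}$$
uniformly over any uniformly bounded, uniformly Lipschitz family of functions vanishing on a fixed ball around zero. It also holds for $\varphi=1_{\{|x|>a\}}$ with $a>0$. Furthermore,
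$$\sum_{i\in\mathcal B_n}1_{\{|Y_i|^2>\alpha L/2\}}\log(1+|Y_i|)=O_p(\mu_n\log L). \tag{5.6}$$

*Proof.* Let $\varphi$ be bounded, Lipschitz and zero for $|x|\le2a$. Put $\epsilon_n=\sqrt{L/n}$, so that $\mu_n=\epsilon_n^{-\beta}$. Intervals with several large jumps are negligible. Up to $o(1)$, the mean of the left side of (5.5) is therefore
$$(1+o(1))\,\epsilon_n^\beta\int_{|x|>n^{-1/2}}E\varphi\big(x/\epsilon_n+G_1/\sqrt L\big)\,\nu_0(dx).$$
The part $|x|\le a\epsilon_n$ is at most $CL^{\beta/2}P_0(|G_1|>a\sqrt L)$, which tends to zero by (5.1). On the rest, deleting $G_1$ costs $O(L^{-1/2})$. So the mean converges by [I1]. The same calculation for $\varphi^2$ bounds the variance by $O(1/\mu_n)$.

Indicators follow by approximation from above and below. For uniformity, apply the Arzelà–Ascoli theorem on a large ball and use the indicator of its complement for the rest.

For (5.6), put $s=1/2+1/\beta$. The sum has $O_p(\mu_n)$ nonzero terms, and those with $|Y_i|\le2L^s$ are each $O(\log L)$. With probability tending to one, every other term comes from several large jumps or from a jump of norm above $L^s/\sqrt n$. There are $O_p(\mu_n/L)$ such terms, and their maximum is $O_p(L)$. ∎

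The next inequality allows us to treat all Lévy measures in $\mathcal T$ at once. Put $h(t)=\alpha-(\sqrt\alpha-t)_+^2$ for $t\ge0$.

**Lemma 6.** For $g\in\mathbb R^p$ and $v_k\in V_k(\theta)$,
$$\Phi_\theta\Big(g+\sum_kv_k\Big)\le|g|^2+\sum_kh(|v_k|).$$

*Proof.* Start with $S=\emptyset$ and residual $g$, and treat $k=1,\dots,\bar k$ in turn. Let $u$ be the projection of the current residual $g$ onto $V_k(\theta)$.

If $|u|\ge(\sqrt\alpha-|v_k|)_+$, add $k$ to $S$ and replace $g$ by $g-u$. The cost $\alpha|S|+|g|^2$ increases by $\alpha-|u|^2\le h(|v_k|)$.

Otherwise, replace $g$ by $g+v_k$. The cost increases by at most $2|u||v_k|+|v_k|^2\le2\sqrt\alpha|v_k|-|v_k|^2=h(|v_k|)$.

At the end, the original vector differs from the residual by an element of $V_S(\theta)$. ∎

Under [I2] the drifts are bounded. Hölder's inequality for the Girsanov density then gives, for $\epsilon\in(0,1)$ and every event $E$,
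$$P_{\theta,\tau}(E)\le e^{C/\epsilon}P^\circ_{\theta,\tau}(E)^{1-\epsilon},\qquad P^\circ_{\theta,\tau}(E)\le e^{C/\epsilon}P_{\theta,\tau}(E)^{1-\epsilon}. \tag{5.7}$$

**Proposition 2.** Under [I1] and [I2], for every $K<\underline{\mathbf K}$ there are events $E_n$, depending only on $Y$, such that
$$P_0(E_n)\to1,\qquad \sup_{\theta\in\bar\Theta,\ \tau\in\mathcal T}P_{\theta,\tau}(E_n)\le e^{-Kr_n/2}.$$

*Proof.* Fix a small $\epsilon>0$ and then a small $\delta\le\epsilon/(10\bar k)$. Put $\psi_{\theta,\epsilon}=\{(1-\epsilon)\Phi_\theta-\alpha-\epsilon\}_+$, so that $0\le\psi_\theta-\psi_{\theta,\epsilon}\le C\epsilon1_{\{|x|^2>\alpha\}}$. Let $E_n$ be the intersection of the following events.

(a) $|n^{-1}\sum_i\cos(u^\top Y_i)-e^{-|u|^2/2}|\le\delta^2$ whenever $u$ is a coordinate vector or a sum of two.

(b) $|\{i:|Y_i|^2>\alpha L\}|\le n^{\beta/2+\delta}$.

(c) $\sum_i\psi_{\theta,\epsilon}(Y_i/\sqrt L)\ge\mu_n\{\mathbf K(\theta)-C_1\epsilon\}$ for all $\theta\in\bar\Theta$.

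For a suitable $C_1$, independent of $\epsilon$ and $\delta$, Lemmas 2 and 5 give $P_0(E_n)\to1$.

Under $P^\circ_{\theta,\tau}$, the $Y_i$ are independent copies of $g+\sum_kv_k$. Here $g\sim N(0,\Sigma(\theta))$ and the vectors $v_k=\sqrt nA_k(\theta)J_{k,1/n}\in V_k(\theta)$ are independent. By Lemma 2 with $r=\bar\beta$, each $v_k$ tends to zero in probability, uniformly in $(\theta,\tau)$. We distinguish three cases.

*Case 1: $|\Sigma(\theta)-\mathbb I_p|>\delta$.* For some $u$ in (a), the mean $E\cos(u^\top Y_1)=e^{-u^\top\Sigma(\theta)u/2}+o(1)$ differs from $e^{-|u|^2/2}$ by at least $c\delta\ge2\delta^2$. Hoeffding's inequality gives $P^\circ_{\theta,\tau}(E_n)\le2e^{-n\delta^4/2}$.

*Case 2: $P^\circ_{\theta,\tau}(|Y_1|^2>\alpha L)>2n^{-\alpha/2+\delta}$.* In (b), a binomial variable is then at most half its mean. So $P^\circ_{\theta,\tau}(E_n)\le\exp(-n^{\beta/2+\delta}/4)$.

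*Case 3: neither holds.* Fix $k$ and condition on $v_k$. Let $e$ be a unit vector with $e^\top v_k=|v_k|$, and put $s=(\sqrt{\alpha L}-|v_k|)_+$. If $|\sum_{l\ne k}v_l|\le1$ and $e^\top g>s+1$, then $|Y_1|^2>\alpha L$. The first event has probability at least $1/2$. Since $s^2\le2L$, the second has probability at least
$$c\exp\Big\{-\frac{(s+2)^2}{2(1-\delta)}\Big\}\ge n^{-3\delta}e^{-s^2/2}.$$
Taking expectations gives $Ee^{-s^2/2}\le4n^{-\alpha/2+4\delta}$, that is,
$$E\exp\Big\{\frac L2\,h\big(|v_k|/\sqrt L\big)\Big\}\le4n^{4\delta}.$$
Lemma 6 and independence now yield
$$E\exp\Big\{\frac{1-\epsilon}2L\,\Phi_\theta(Y_1/\sqrt L)\Big\}\le Ee^{(1-\epsilon)|g|^2/2}\,(4n^{4\delta})^{\bar k}\le n^{\epsilon/2}.$$
The Gaussian factor is bounded because $(1-\epsilon)(1+\delta)\le1-\epsilon/2$. It follows that $E\exp\{\frac L2\psi_{\theta,\epsilon}(Y_1/\sqrt L)\}\le1+n^{-\alpha/2}$. Markov's inequality applied to (c) gives
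$$P^\circ_{\theta,\tau}(E_n)\le\exp\Big\{n^{\beta/2}-\frac{r_n}2\big(\mathbf K(\theta)-C_1\epsilon\big)\Big\}.$$

We have $n^{\beta/2}=o(r_n)$, and the exponents in Cases 1 and 2 are of larger order than $r_n$. In Case 3, $|\Sigma(\theta)-\mathbb I_p|\le\delta$. The claim follows from (5.7) and the definition of $\underline{\mathbf K}$ when $\epsilon$ and $\delta$ are small enough. ∎

**Proposition 3.** Under [I1] and [I2], let $K>\overline{\mathbf K}$. If the events $E_n$ depend only on $Y$ and $\liminf_n P_0(E_n)>0$, then $e^{Kr_n/2}\bar P(E_n)\to\infty$.

*Proof.* Choose $\theta^*$ with $\Sigma(\theta^*)=\mathbb I_p$ and $\mathbf K(\theta^*)<K$. Choose $\delta\in(0,\beta)$ so small that
$$K':=\mathbf K(\theta^*)+\bar k\delta\,\nu_*(|x|^2>\alpha/2)<K .$$
Fix $\tau\in\mathcal T$ satisfying (2.1). Constants may now depend on $\tau$. Let $|\theta-\theta^*|\le1/n$, and let $p_0$ and $p_\theta$ be the densities of $Y_1$ under $P_0$ and $P^\circ_{\theta,\tau}$. We claim that
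$$2\sum_i\log\frac{p_0}{p_\theta}(Y_i)\le r_n\{K'+o_p(1)\}, \tag{5.8}$$
with error probabilities uniform in these $\theta$.

*Indices outside $\mathcal B_n$.* Given $\mathcal B_n$, these $Y_i$ are independent with the density $\tilde p_0$ of $G_1$. The product of $(p_0/\tilde p_0)(Y_i)$ over them has mean one, so its logarithm is bounded above in probability.

Let $\tilde p_\theta$ be the density of $Y_1$ under $P^\circ_{\theta,\tau}$, given that no block has a large jump. Lemma 2 with $r=\beta$ gives $p_\theta\ge\exp(-Cn^{-\alpha/2})\tilde p_\theta$. Both $\tilde p_0$ and $\tilde p_\theta$ are Gaussian location mixtures whose locations have second moments $O(n^{-\alpha/2})$. Their Gaussian covariances differ by $O(1/n)$. Convexity of $\mathrm{KL}$ therefore gives $\mathrm{KL}(\tilde p_0\|p_\theta)\le Cn^{-\alpha/2}$.

The sum $Z=\sum_{i\notin\mathcal B_n}\log(\tilde p_0/p_\theta)(Y_i)$ thus satisfies $EZ\le Cn^{\beta/2}$ and $Ee^{-Z}=1$. Hence $E|Z|\le Cn^{\beta/2}+2=o(r_n)$.

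*Indices in $\mathcal B_n$.* We have $p_0(y)=Ee^{-|y-\tilde w_1-w_1|^2/2}$, and Lemma 2 gives $P_0(|\tilde w_1+w_1|>L^{-1/2})\le CLn^{-\alpha/2}$. Splitting on this event yields, for all $y$,
$$-2\log p_0(y)\ge\min\{|y|^2,\ \alpha L-2\log L\}-C. \tag{5.9}$$

Put $\hat J_k=\sqrt nJ_{k,1/n}$. Restricting to $\max_k|\hat J_k|\le L^{-1/2}$ gives $p_\theta(y)\ge ce^{-|y|^2/2}$ for $|y|^2\le\alpha L/2$. So $p_0/p_\theta\le C$ on this ball, and the indices with $Y_i$ in it contribute at most $O_p(n^{\beta/2})$.

Now fix $R>0$. For $|z|\le CR\sqrt n$,
$$P(|\hat J_k-z|\le4)\ge c_R\,n^{-(\alpha+\delta)/2}(1+|z|)^{-d_k-2}. \tag{5.10}$$
To see this, take an open unit ball contained in $\{z':|z'|>1,\ |z'-z|\le3\}$. Require exactly one large jump, with rescaled value in that ball, and a remainder of norm at most one. Lemma 2, (2.1) and the positivity of $f_k$ give (5.10).

Let $|y|\le R\sqrt n$, and let $S$ attain $\Phi_{\theta^*}(y/\sqrt L)$. Write the projection of $y$ onto $V_S(\theta^*)$ as $\sum_{k\in S}A_k(\theta^*)z_k$ with $|z_k|\le C|y|$. Restrict to $|\hat J_k-z_k|\le4$ for $k\in S$ and $|\hat J_k|\le1$ for $k\notin S$. Then
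$$\Big|y-\sum_kA_k(\theta)\hat J_k\Big|\le\operatorname{dist}(y,V_S(\theta^*))+C,$$
and this distance is at most $\sqrt{\alpha\bar kL}$. By (5.10),
$$-2\log p_\theta(y)\le L\Phi_{\theta^*}(y/\sqrt L)+\bar k\delta L+C\log(1+|y|)+C_R\sqrt L .$$
Together with (5.9), this gives
$$2\log\frac{p_0}{p_\theta}(y)\le L\psi_{\theta^*}(y/\sqrt L)+\bar k\delta L+C\log(1+|y|)+C_R\sqrt L .$$
Sum over $i\in\mathcal B_n$ with $|Y_i|^2>\alpha L/2$ and apply Lemma 5. Since $\max_i|Y_i|=O_p(\sqrt n)$ and $R$ is arbitrary, (5.8) follows.

By (5.8) and a change of measure,
$$P^\circ_{\theta,\tau}(E_n)\ge\exp\{-(K'+o(1))r_n/2\}$$
uniformly in $|\theta-\theta^*|\le1/n$. By (5.7), the same holds for $P_{\theta,\tau}$. By [M] and [B], these $\theta$ have prior mass at least $cn^{-q}$. Hence $e^{Kr_n/2}\int P_{\theta,\tau}(E_n)\pi(\theta)d\theta\to\infty$ for all $\tau$ in a set of positive $\Pi$-measure. Fatou's lemma finishes the proof. ∎

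**Proof of Theorem 2.** The lower bound on $-2r_n^{-1}\log(\mathbf M_n/\mathbf p_{0,n})$ follows from Proposition 2 and Lemma 1(a).

For the upper bound, let $K>\overline{\mathbf K}$ and $E_n=\{\mathbf M_n/\mathbf p_{0,n}\le e^{-Kr_n/2}\}$. Lemma 1(b) gives $e^{Kr_n/2}\bar P(E_n)\le1$. Proposition 3, which also applies along subsequences, forces $P_0(E_n)\to0$.

The events of Proposition 2 have $\mathbf P$-probability tending to one, which bounds $\mathbf e_n$ from above. Conversely, absolute continuity gives $a'>0$ such that $\mathbf P(E)\ge a$ implies $P_0(E)\ge a'$. Since $\sup_{\theta,\tau}P_{\theta,\tau}(E)\ge\bar P(E)$, Proposition 3 bounds $\mathbf e_n$ from below. ∎

**Proof of Theorem 3.** (i) With probability tending to one, $\{i:|Y_i|>L\}=I$, so $\ell_n=2L+O_p(1)$. Also $\max_ig_i^\top\hat\Sigma_n^{-1}g_i\le2L+O_p(\log L)$. Hence, with probability tending to one, $\mathcal I_n=I$, the last term of JBIC is $qL$, and $cn\le|Y_{i_j}|^2\le Cn$.

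Put $t=\sqrt n|\theta-\theta_0|$ and $\Omega_S^0=\mathbb I_p+nA_S(\theta_0)A_S(\theta_0)^\top$. For every vector $v$, we have $\sqrt n\,|(A_S(\theta)-A_S(\theta_0))^\top v|\le Ct|v|$. At $y=Y_{i_j}$, this gives
$$\{C(1+t^2)\}^{-1}\Omega_S^0\le\Omega_S\le C(1+t^2)\Omega_S^0$$
as quadratic forms. Moreover, $\log\det\Omega_S^0=L\dim V_S(\theta_0)+O(1)$, and
$$Y_{i_j}^\top(\Omega_S^0)^{-1}Y_{i_j}=\min_z\big\{|Y_{i_j}-\sqrt nA_S(\theta_0)z|^2+|z|^2\big\}.$$
This is $O_p(1)$ if $x_j\in V_S(\theta_0)$. Otherwise it is at least $cn$ with probability tending to one. Therefore $\mathbf J_n(Y_{i_j},\theta_0)=\kappa(x_j)L+O_p(1)$ and, uniformly in $t\le L$,
$$\mathbf J_n(Y_{i_j},\theta)\ge\kappa(x_j)L-p\log(1+t^2)-O_p(1).$$

By (5.2) and [C], $-2\mathbf H_n(\theta)+2\mathbf H_{0,n}\ge ct^2-O_p(1)$. This absorbs the logarithmic terms. It also excludes $t>L$ from the minimization, since $\mathbf J_n\ge-O_p(1)$. Thus
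$$\mathbf{JBIC}_n=-2\mathbf H_{0,n}+\Big\{q+\sum_j\kappa(x_j)\Big\}L+O_p(1),$$
and Theorem 1 gives (i).

(ii) With probability tending to one, $\{i:|Y_i|>L\}$ is contained in $\mathcal B_n$. It also contains every interval that has exactly one large jump, of norm above $CL/\sqrt n$. The number of the latter is binomial with mean of order $n^{\beta/2}L^{-\beta}$. Hence $\ell_n=\alpha L+O_p(\log L)$. By Lemma 3, with probability tending to one,
$$\{i:|Y_i|^2>\alpha L+2L^{2/3}\}\subset\mathcal I_n\subset\{i:|Y_i|^2>\alpha L+L^{2/3}/2\}.$$
By (5.1),
$$|\mathcal I_n\setminus\mathcal B_n|=O_p\big(n^{\beta/2}L^pe^{-L^{2/3}/4}\big)=o_p(\mu_n/L). \tag{5.11}$$
For $i\in\mathcal B_n\setminus\mathcal I_n$, we have $\psi_\theta(Y_i/\sqrt L)\le2L^{-1/3}1_{\{|Y_i|^2>\alpha L\}}$. Put $\Psi_n(\theta)=L\sum_{i\in\mathcal I_n}\psi_\theta(Y_i/\sqrt L)$. Lemma 5 now gives
$$|\mathcal I_n|/\mu_n\stackrel p\longrightarrow\nu_*(|x|^2>\alpha)>0,\qquad \sup_\theta|\Psi_n(\theta)/r_n-\mathbf K(\theta)|\stackrel p\longrightarrow0. \tag{5.12}$$

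Next use the identity
$$y^\top\Omega_S^{-1}y=\min_z\big\{(y-A_Sz)^\top\hat\Sigma_n^{-1}(y-A_Sz)+|z|^2/|y|^2\big\}.$$
Since $\log\det\Omega_S\ge\log\det\hat\Sigma_n$, it shows that
$$\mathbf J_n(y,\theta)\ge L\Phi_\theta(y/\sqrt L)-O_p(\log L)$$
uniformly in $y\ne0$ and $\theta$. For a fixed $\theta^*$, choose $z$ to represent the projection of $y$, with $|z|\le C|y|$. This gives
$$\mathbf J_n(y,\theta^*)\le L\Phi_{\theta^*}(y/\sqrt L)+C\log(1+|y|)+O_p(\log L).$$
For $i\in\mathcal I_n$, we have $\Phi_\theta=\alpha+\psi_\theta$ at $Y_i/\sqrt L$.

Let $\mathbf C_n=-2\mathbf H_{0,n}+\alpha L|\mathcal I_n|$, and let $\mathbf F_n(\theta)$ be the function minimized in JBIC. By (5.2), (5.6) and (5.11),
$$\mathbf F_n(\theta)-\mathbf C_n\ge cn|\Sigma(\theta)-\Sigma_0|^2+\Psi_n(\theta)-O_p(\mu_n\log L) \tag{5.13}$$
uniformly in $\theta$, and
$$\mathbf F_n(\theta^*)-\mathbf C_n\le\Psi_n(\theta^*)+O_p(\mu_n\log L)\qquad\text{if }\Sigma(\theta^*)=\Sigma_0. \tag{5.14}$$
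The last term of JBIC is $O_p(\mu_n\sqrt L)=o_p(r_n)$, and $r_n=o(n)$. Now (ii) follows from (5.12)–(5.14). ∎

**Proof of Theorem 4.** Let $m\in\mathcal M$, with parameter $\theta^*$ as in the definition of $\mathcal M$. The closed cone $\bigcup_kV_k(\theta^*)$ carries $\nu_0$ and hence $\nu_*$, so $\mathbf K_m=0$.

We show that $\Psi_n(\theta^*)=O_p(\mu_n)$. Indices outside $\mathcal B_n$ contribute $o_p(\mu_n)$ by (5.11), and so do intervals with several large jumps. In an interval with exactly one large jump, $w_i$ lies in some $V_k(\theta^*)$. Hence
$$L\psi_{\theta^*}(Y_i/\sqrt L)\le\min\{|G_i|^2,CL\}\,1_{\{|Y_i|^2>\alpha L\}}.$$
Among these intervals, those with $|w_i|>\sqrt{\alpha L}/2$ have expected number $O(\mu_n)$. They contribute $O(\mu_n)$ in expectation, because $G_i$ is independent of the large jumps. The others contribute only if $|G_i|>\sqrt{\alpha L}/2$. By (5.1), their expected contribution is $O(n^{\beta/2-\alpha/8}L^{p+1})=o(\mu_n)$.

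Since $\Psi_n\ge0$, inequalities (5.13) and (5.14) give
$$\mathbf{JBIC}_n(m)=\mathbf C_n+q_m|\mathcal I_n|\sqrt L+O_p(\mu_n\log L)\qquad(m\in\mathcal M).$$
By (5.12), $m^*$ is preferred to every other member of $\mathcal M$ with probability tending to one.

If $m\notin\mathcal M$, the support condition and Proposition 1(ii) give $\underline{\mathbf K}_m>0$. Theorem 3(ii) then proves the claim for JBIC, and Theorem 2 proves the claim for the marginal likelihoods. ∎
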